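# The Price of Covariate Shift in Finding Optimal Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (group DRO) over all bounded functions can be solved by finding the data mixture with the largest Bayes risk. MixMax does this by entropic mirror ascent, whose error after $T$ steps on $k$ groups is at most $\log k/T$. We show that how far this can be improved depends on the covariate shift. If the covariate densities are known and differ by a factor of at most $B\le (T/\log k)^2$, the optimal deterministic error after $T$ training runs is $\Theta(B\log^2k/T^3)$. For larger $B$ the error is $\Omega(1/T)$, so no method improves on MixMax by more than a factor of order $\log k$. The results hold for cross-entropy and squared error with binary labels, once $k$ exceeds a fixed polynomial in $T$. The lower bounds apply both to finding the mixture and to finding a robust predictor.

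## 1 Introduction

A model that serves many groups is often judged by its loss on the worst one. Thudi and Maddison (2025) showed that, for sufficiently expressive models, this loss is minimized by training on the right mixture of the groups. Their method, MixMax, finds the mixture by maximizing the Bayes risk, which is concave in the mixture weights. Each step forms the optimal predictor for the current mixture and measures it on every group.

How many such steps are needed? Without covariate shift the objective is $\ell_1$-smooth, and momentum reduces the error from $\log k/T$ to $O(\log k/T^2)$ (Nesterov, 2005). With covariate shift, Thudi and Maddison identify the modelling of covariate densities as their main limitation. One might hope that a faster method exists once those densities are supplied.

We show that this fails. Even with exact densities, the number of training runs needed for error $\varepsilon$ is, up to logarithms,
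$$\min\{(B/\varepsilon)^{1/3},\ 1/\varepsilon\},$$
where $B$ is the largest density ratio between two groups.

The difficulty in proving this is that the function class is unrestricted and the loss is fixed. We cannot design a hypothesis class or choose an arbitrary concave objective. All of the hardness has to come from the data. Our contributions are:

1. A lower bound for every level of covariate shift, which shows that MixMax is nearly optimal when the shift is unrestricted.
2. A method that matches the bound up to a constant whenever $B\le(T/\log k)^2$.
3. An extension to randomized methods that train many accurate, but inexact, models in parallel.

## 2 Preliminaries

Inputs lie in a measure space $(\mathcal X,\nu)$ and labels in $\{\pm1\}$. Group $i\in[k]$ has covariate density $p_i$ and signed label density $a_i(x)=p_i(x)\,\mathbb E_i[y\mid x]$. We assume $|a_i|\le p_i/2$, so label probabilities lie in $[1/4,3/4]$. The groups have *shift at most $B$* if $p_i\le Bp_j$ for all $i,j$. The value $B=\infty$ imposes no restriction.

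The loss of a score $u$ is $\psi(u)-yu$. Cross-entropy is $\psi(u)=\log(2\cosh u)$, and squared error $\frac12(y-u)^2$ is $\psi(u)=(1+u^2)/2$. For $f\in\mathcal F=\{f:|f|\le1\}$ the risk of group $i$ is
$$R_i(f)=\int \big(p_i\psi(f)-a_if\big)\,d\nu .$$
A subscript $\lambda\in\Delta_k$ denotes a mixture, as in $R_\lambda=\sum_i\lambda_iR_i$. The Bayes predictor $f_\lambda$ solves $\psi'(f_\lambda)=a_\lambda/p_\lambda$ and belongs to $\mathcal F$. The MixMax objective is $G(\lambda)=R_\lambda(f_\lambda)$, with gradient $(R_i(f_\lambda))_i$. The minimax theorem of Thudi and Maddison gives
$$v:=\max_\lambda G(\lambda)=\inf_{f\in\mathcal F}\max_iR_i(f).$$
The *mixture error* of $\hat\lambda$ is $v-G(\hat\lambda)$. The *predictor error* of $\hat f$ is $\max_iR_i(\hat f)-v$.

A method is given every $p_i$, has unlimited computation, and learns about the labels through two operations.

- A **training run** on $\lambda$ returns the whole function $f_\lambda$, or equivalently $a_\lambda$.
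- An **evaluation** of any $f\in\mathcal F$ returns $(R_i(f))_i$, or equivalently $(\int a_if\,d\nu)_i$.

One gradient of $G$ costs one operation of each kind. Our lower bounds therefore cover every first-order replacement for the update in MixMax.

## 3 Covariate Shift Determines How Far MixMax Can Be Accelerated

**Theorem 3.1 (Price of Covariate Shift).** *There are absolute constants $c,C>0$ such that the following holds for both losses, all $T,k\ge2$ and all $B\in[1,\infty]$.*

*(a) Suppose $k\ge CT^{10}$. There are covariate densities with shift at most $B$ such that every deterministic method using $T$ training runs and finitely many evaluations has, for some labels, mixture error at least*
$$c\min\left\{\frac1T,\ \frac{B\log^2k}{T^3}\right\}.$$
*The same bound holds for the predictor error.*

*(b) There is a deterministic method using at most $T$ training runs and $2T$ evaluations whose two errors, on every instance with shift at most $B$, sum to at most*
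$$\min\left\{\frac{\log k}T,\ \frac{CB\log^2k}{T^3}\right\}.$$

The first term in (b) is attained by the MixMax update with step size one and averaged iterates. The second is attained by the method of Section 4. Complete proofs are in Appendix A.

The hard instance hides a chain of implications: if position $\ell-1$ holds its secret value, then position $\ell$ must hold its own. Groups that violate an implication have predictable labels, so they lower the Bayes risk. The implications can only be discovered in order.

A chain alone is too weak, since a method can spread its violations over inputs that other groups already cover, where they cost only their square. We therefore check the chain with a binary tree of groups. The tree forces violations onto inputs that the other groups rarely produce, and $B$ controls how rare those inputs can be.

### 3.1 Randomized and Parallel Methods

Call a training run *$\tau$-accurate* if it returns $f$ with $\sup_x|\psi'(f)-\psi'(f_\lambda)|\le\tau$. Call an evaluation $\tau$-accurate if every returned risk is within $\tau$ of the truth.

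**Theorem 3.2.** *Let $\tau\in(0,1]$, $Q\ge1$ and $k\ge CT^{10}(Q/\tau)^3$. Consider a randomized method that makes at most $Q$ operations and submits its training runs in $T$ batches. There is an instance with shift at most $B$, and a $\tau$-accurate way of answering, for which its mixture error is at least $c\min\{1/T,B/T^3\}$ with probability at least $1/3$. The same holds for the predictor error.*

## 4 An Optimal Method Under Bounded Shift

Let $B<\infty$, put $\underline p=\min_ip_i$, and discard the inputs where $\underline p=0$. Define
$$\langle f,g\rangle=\tfrac14\int\underline p\,fg\,d\nu,\qquad A_i=4a_i/\underline p .$$
Then $\int a_if\,d\nu=\langle A_i,f\rangle$ and $\|A_i\|^2\le B$. Since $\psi''\ge1/4$ on $[-1,1]$, the known part $\int p_i\psi(f)\,d\nu$ of each risk is 1-strongly convex on $\mathcal F$.

The method keeps a subspace $V$ of bounded functions on which every $\langle A_i,\cdot\rangle$ is known. Adding a function to $V$ costs one evaluation, after rescaling. The method also keeps the largest weight $U_i$ that each group has had, and applies the MixMax update to the product $w_iU_i$. This keeps $\sum_iU_i$ logarithmic, which limits the number of rejected steps.

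**Algorithm 1.**

**Initialize:** $J=\lfloor T/2\rfloor$, $\Lambda=3\log k$, $n=J/(10\Lambda)$, $\phi=0$, $w_i=U_i=1/k$, $S=1$, $V=\{0\}$.

**Repeat $J$ times:**

1. Train on $w$, and add $\phi$ and $A_w$ to $V$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\hat R_i(f)=\int p_i\psi(f)\,d\nu-\langle\Pi A_i,f\rangle$.
2. For a step size $\eta\ge0$, define
$$f=\arg\min_{u\in\mathcal F}\Big\{\tfrac S2\|u-\phi\|^2+\log\sum_iw_ie^{\eta\hat R_i(u)}\Big\},\qquad\lambda_i\propto w_ie^{\eta\hat R_i(f)},$$
and $d=\frac S2\|f-\phi\|^2+\mathrm{KL}(\lambda\|w)$. Take the *full* step $\eta=\frac14\sqrt{Sn/B}$ if it gives $d\le1/n$. Otherwise take a *short* step, a smaller $\eta$ with $d=1/n$.
3. Train on $\lambda$. Put $f^\perp=f-\Pi f$ and $A^\perp=A_\lambda-\Pi A_\lambda$. Add $f$ and $A_\lambda$ to $V$.
4. *Reject* the step if $\sum_iw_i\langle A_i,u\rangle^2>\frac Bn\|u\|^2$ for $u=f^\perp$ or $u=A^\perp$.
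5. Otherwise *accept* it. Put $S'=S+\eta$, and let $\phi'$ be $f+\eta A^\perp/S'$ clipped to $[-1,1]$. Define $w'\in\Delta_k$ and $U'$ by
$$U_i'=\max\{U_i,w_i'\},\qquad w_i'U_i'\propto w_iU_i\,e^{\eta R_i(f)}.$$
Replace $(S,\phi,w,U)$ by $(S',\phi',w',U')$.

**Return** the $\eta$-weighted averages $\bar f,\bar\lambda$ over the accepted steps.

## 5 Related Work

**Distributionally Robust Optimization.** Chen et al. (2017) reduce robust optimization to $O(\log k/\varepsilon^2)$ weighted minimizations. Soma et al. (2022) prove lower bounds for stochastic group DRO, and Haghtalab et al. (2025) study rounds of adaptive sampling. In Theorem 3.1 there is no sampling error, and every training run is Bayes optimal.

**Smoothness Relative to Entropy.** The $\log k/T$ guarantee follows the argument of Arimoto (1972). Aguirre and Ostrovskii (2026) prove an $\Omega(1/T)$ gradient lower bound for general convex functions that are smooth relative to entropy, in dimension $\Omega(T^2)$. This does not settle the subclass of Bayes risks. Their proof uses distinct functions that coincide on open sets, whereas the Bayes risk on a finite domain is real analytic. We obtain their rate within this subclass and against a stronger oracle, at the cost of a larger dimension.

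**Matrix Games.** For games between a Euclidean ball and a simplex, Kornowski and Shamir (2024) prove that $\tilde\Omega(\varepsilon^{-2/3})$ matrix-vector products are needed, and Karmarkar, O'Carroll and Sidford (2026) match this. Our exponent at $B=1$ is the strongly convex counterpart of theirs. The dependence on $B$ does not follow by rescaling their lower bound, because labels are bounded and the curvature grows wherever a group puts mass.

Like Kornowski and Shamir, we choose new parts of the instance orthogonal to past queries. From Karmarkar et al. we take the ideas of limiting each step's movement and charging failed steps to a Frobenius norm. Step 5 is a mirror-prox correction (Nemirovski, 2004). The quantity $\sum_iU_i$ appears in Zhang et al. (2024), and our control of it resembles the negative regret of Agarwal et al. (2017). The tree follows the midpoint recursion of Savitch (1970).

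## 6 Conclusion

We determined how the cost of finding a group DRO mixture depends on covariate shift. Under mild shift the error of MixMax can be improved from order $1/T$ to order $1/T^3$. Under strong shift its exponent cannot be improved, even with a perfect model of the covariates.

**Limitations.** A gap of at most $\log k$ remains when $B>(T/\log k)^2$. The lower bounds need many groups, so they do not apply when one can afford a model for each group. We count training runs and evaluations, and not the computation in Step 2. Randomized methods with exact answers are covered by neither lower bound.

## A Proofs

### A.1 The Hard Instances

Fix $N=2^h\ge2$, positive integers $m,M$, a finite set $W$, and $D\in[1,N^2]$. Put $\kappa=1/(20000N)$.

**Groups.** The dyadic subintervals of $[0,N]$ of length at least one form a binary tree. A node of length $2^j$ has *level* $j$, and leaf $\ell$ is $[\ell-1,\ell]$. Position $0$ takes only the value $1$. Positions $1,\dots,N$ take values in $[M]$.

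An internal node has one group for each assignment of values to its endpoints and midpoint. A leaf has one group for each assignment to its endpoints and each $w\in W$.

**Inputs.** There is a *channel* $I$ for each non-root node, and a further channel $\ell$, called a *gate*, for each leaf. An input consists of independent variables
$$\alpha^e_z\sim\mathrm{Bernoulli}(1/D),\qquad\beta^e_z\sim\mathrm{Bernoulli}(1/2),\qquad\omega\sim\mathrm{Unif}[0,1],$$
for all channels $e$ and $z\in\{0,\dots,M\}$. Let $\nu$ be their joint law. Then $q^e_{zz'}=2D\alpha^e_z\beta^e_{z'}$ is a probability density.

We use functions $\xi^I_z$ (for $0\le z\le M$) and $\sigma_{\ell,t}$ (for $t\in[m]$) of $\omega$ alone. They take values $\pm1$ and together form an orthonormal system. The $\xi^I_z$ are fixed in advance.

**Distributions.** If group $i$ assigns $(z,z')$ to the endpoints of $I$, put
$$p_i^I=\tfrac12(q^I_{zz'}+q^I_{01}),\qquad a_i^I=\tfrac14(\xi^I_zq^I_{zz'}+\xi^I_0q^I_{01}).$$
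A group at an internal node $I$ with children $I_1,I_2$ has
$$p_i=c_i+\tfrac38p_i^I+\tfrac14(p_i^{I_1}+p_i^{I_2}),\qquad a_i=-\tfrac38a_i^I+\tfrac14(a_i^{I_1}+a_i^{I_2}).$$
At the root, the terms with superscript $I$ are omitted and $c_i=1/2$. Elsewhere $c_i=1/8$. A group $i=(z,z',w)$ at the leaf $I=[\ell-1,\ell]$ has, with $q_i=q^\ell_{zz'}$,
$$p_i=\tfrac18+\tfrac38p_i^I+\tfrac12q_i,\qquad a_i=-\tfrac38a_i^I+\tfrac18q_i\sum_{t=1}^mr_i^t\,\sigma_{\ell,t}.$$
The *layers* $r^t_i$ are functions of $(\alpha^\ell,\beta^\ell)$ with $\sum_t|r_i^t|\le2$. Thus $|a_i|\le p_i/2$ and $1/8\le p_i\le2D$, so the shift is at most $16D$. Only the $r^t_i$ and $\sigma_{\ell,t}$ are unknown to the method.

**Secrets.** A *secret* is a sequence with $z_0^*=1$, $z_1^*,\dots,z^*_{N-1}\in[M]$ and $z_N^*=0$. A group *cuts* an interval if it agrees with the secret at the left endpoint and disagrees at the right one. It is a *cutting group* if it cuts its own node. Every root group is cutting, and every cutting internal group cuts one of its children.

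For a channel $e$ whose interval is $[j,j']$, define
$$H_e=\{\alpha^e_{z^*_j}=1,\ \beta^e_{z^*_{j'}}=0\}.$$
Under $q^e_{zz'}$ with $z=z^*_j$, this event has probability $1/2$ if $z'\ne z^*_{j'}$, and $0$ otherwise. Under every other $q$-density, and under $\nu$, it has probability at most $1/D$.

For a group at leaf $\ell$, put $\rho_i=\int_{H_\ell}q_i\sum_tr_i^t\,d\nu$.

**Lemma A.1.** *Suppose $\rho_i\ge1/8$ for cutting leaf groups and $\rho_i\ge-\kappa$ for all leaf groups. Then $G(\lambda)\le\psi(0)-\varepsilon$ for every $\lambda$, where $\varepsilon=c_0D/(mN^3)$ and $c_0>0$ is absolute.*

*Proof.* Put $\Gamma=\psi(0)-G(\lambda)$. Both losses satisfy $\psi(u)\le\psi(0)+u^2/2$, and $f_\lambda$ is optimal among all bounded scores. Comparing it with the best multiple of a bounded function $s$ gives
$$\Big(\int a_\lambda s\,d\nu\Big)^2\le2\Gamma\int p_\lambda s^2\,d\nu.\tag{1}$$

Let $\mu_j$ be the weight of the level-$j$ groups, and $\gamma_j$ the weight of the cutting ones. We use three choices of $s$. Cross terms vanish in each, because the signs are orthonormal and the densities and events do not depend on $\omega$.

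1. For $j<h$, take $s=\sum_I\xi_0^I\alpha_0^I$, summed over level $j$. Put $P=\mu_{j+1}/2$ and $P'=3\mu_j/8$. Then $\int a_\lambda s=(P-P')/4$ and $\int p_\lambda s^2\le P+P'+N/D$.

2. For $j<h$, take $s=\sum_I\xi^I_{z^*_{\min I}}\mathbf 1_{H_I}$, summed over level $j$. Put $P'=3\gamma_j/8$ and
$$P=\tfrac14\sum_{i\text{ at level }j+1}\lambda_i\,\#\{\text{children cut by }i\}\ \ge\ \gamma_{j+1}/4.$$
Then $\int a_\lambda s=(P-P')/8$ and $\int p_\lambda s^2\le P+P'+N/D$.

3. Take $s=\sum_\ell\mathbf 1_{H_\ell}\sum_t\sigma_{\ell,t}$. Then $\int a_\lambda s\ge(\gamma_0-8\kappa)/64$ and $\int p_\lambda s^2\le m(\gamma_0+N/D)$. Put $P=\gamma_0$ and $P'=\min\{\gamma_0,8\kappa\}$.

With $E=2^{13}m\Gamma$, inequality (1) gives $(P-P')^2\le E(P+P'+N/D)$ in all three cases. Write $x=|\sqrt P-\sqrt{P'}|$. If $x>0$, dividing by $(\sqrt P+\sqrt{P'})^2\ge x^2$ gives $x^2\le E+EN/(Dx^2)$. Hence $x\le\zeta$, where
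$$\zeta^2=\max\{E+\sqrt{EN/D},\ 8\kappa\}.$$
The three cases now yield
$$\sqrt{\mu_j}\le\sqrt{\tfrac43\mu_{j+1}}+2\zeta,\qquad\sqrt{\gamma_{j+1}}\le\sqrt{\tfrac32\gamma_j}+2\zeta,\qquad\sqrt{\gamma_0}\le2\zeta.$$
Summing a geometric series gives $\sqrt{\gamma_h}\le11\zeta(3/2)^{h/2}$. Since $\mu_h=\gamma_h$, a second series gives
$$\sqrt{\mu_j}\le(4/3)^{(h-j)/2}\big(\sqrt{\mu_h}+13\zeta\big)\le24\zeta\sqrt N\,(3/4)^{j/2}.$$
Therefore $1=\sum_j\mu_j\le2304N\zeta^2$. As $8\kappa<1/(2304N)$, we get $E+\sqrt{EN/D}\ge1/(2304N)$. So $E$ is at least a constant times $\min\{1/N,D/N^3\}=D/N^3$. ∎

For $\theta\in\{-1,0,1\}$, let instance $\theta$ be obtained by multiplying the layers of gate $N$ by $\theta$. We mark its quantities with a superscript.

**Lemma A.2.** *Assume the hypothesis of Lemma A.1. Suppose also that each leaf $\ell<N$ has a group $(z^*_{\ell-1},z^*_\ell,w)$ whose layers all vanish. Then $v^0=\psi(0)$, and every $\hat f$ has predictor error at least $\varepsilon$ on one of the instances $\pm1$.*

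*Proof.* At each node choose a group that agrees with $(z_0^*,\dots,z^*_{N-1},1)$, using the given groups at the leaves $\ell<N$. Let $\lambda^*$ give each chosen level-$j$ group weight proportional to $(3/2)^j$. The terms $a^I_i$ of each node and its parent cancel, because $\frac38=\frac14\cdot\frac32$. Hence $a^0_{\lambda^*}=0$ and $v^0=G^0(\lambda^*)=\psi(0)$.

By linearity,
$$R^1_{\lambda^*}(\hat f)+R^{-1}_{\lambda^*}(\hat f)=2R^0_{\lambda^*}(\hat f)\ge2\psi(0).$$
So the worst-group risk is at least $\psi(0)$ on one of the two instances. Lemma A.1 applies to both, since $\theta=-1$ only negates the signs $\sigma_{N,t}$. Thus $v^{\pm1}\le\psi(0)-\varepsilon$. ∎

### A.2 Proof of Theorem 3.1(a)

For finite sets $F\subseteq X$, a *$\delta$-extension* is a linear map $\mathbb R^F\to\mathbb R^X$ that preserves the coordinates in $F$ and whose other rows have $\ell_1$ norm at most $\delta$.

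**Lemma A.3.** *Let $L\subseteq\mathbb R^X$ be a subspace of dimension at most $n$, and let $0<\delta\le1$. In any family of disjoint subsets of $X$, all but at most $2n/\delta$ members have a $\delta$-extension with range orthogonal to $L$.*

*Proof.* Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $(L,\|\cdot\|_1)$ and extend the functionals by Hahn–Banach. This gives $b^l\in L$ and $u^l\in[-1,1]^X$ with $\|b^l\|_1=1$, such that $K=\sum_lu^l(b^l)^\top$ satisfies $x^\top K=x^\top$ for all $x\in L$.

The numbers $s_F=\sum_l\|b^l|_F\|_1$ sum to at most $n$ over the family. So all but at most $2n/\delta$ members have $s_F\le\delta/2$. For such an $F$, every row of $K_{XF}$ has $\ell_1$ norm at most $\delta/2$. Hence every row of $K'=K_{F^cF}(\mathrm{Id}-K_{FF})^{-1}$ has $\ell_1$ norm at most $\delta$. Also $x_F^\top=x_{F^c}^\top K'$ for $x\in L$. The map $r\mapsto(r,-K'r)$ is the required extension. ∎

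We also use the theorem of Hobby and Rice (1965): given finitely many integrable functions on $[0,1]$, some $\pm1$-valued step function is orthogonal to all of them.

**Parameters.** Assume first that $B\ge16$. Let $m=\min\{T,\lfloor\frac15\log_9k\rfloor\}$, which is at least one for large $C$. Let $N$ be the least power of two with $n:=(N-1)m\ge T+1$. Then $Nm\le6T$. Put
$$D=\min\{B/16,N^2\},\quad\delta=\min\{1,\kappa D\},\quad M=\lceil32nD/\delta\rceil,\quad|W|=9^mn.$$
Since $M=O(T^3)$, the number of groups is $O(T^{10}+T^8k^{1/5})$, which is at most $k$ for large $C$. Add copies of a root group to reach exactly $k$.

**Schedule.** Treat the output mixture as one more training run, and pad the runs to exactly $n$. Divide them into phases $1,\dots,N-1$ of $m$ runs each.

All layers start at zero. When the $t$-th run of phase $\ell$ is submitted, we fix layer $t$ of gate $\ell$ and then answer the run. Every operation is answered exactly for the current instance. Gate $N$ is fixed after all operations. We must ensure that a new layer changes no earlier answer.

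**Evaluations.** By Hobby–Rice, choose $\sigma_{\ell,t}$ orthogonal to all earlier signs and to every function of $\omega$ obtained from an evaluated predictor by fixing the discrete coordinates. There are finitely many of these. The new layer then changes no earlier evaluation.

For training runs, it suffices that each earlier mixture $\lambda$ satisfies
$$\sum_{i\text{ at leaf }\ell}\lambda_i\,q_i\,r_i^t=0\quad\text{at every input.}\tag{2}$$

**Choosing the secret.** For $\ell\ge2$, we choose $z^*_{\ell-1}$ as soon as the last run of phase $\ell-1$ is submitted. Let $F_z$ be the set of groups at leaf $\ell$ with left value $z$. For each value of $(\alpha^\ell,\beta^\ell)$, apply Lemma A.3 to the sets $F_z$ and the span of the vectors $(\lambda_iq_i)_i$, over all mixtures submitted so far. Call this value *bad for $z$* if $F_z$ is an exception.

By averaging, some $z$ has a bad set of $\nu$-measure at most $2n/(\delta M)\le1/(16D)$. Take it as $z^*_{\ell-1}$. Its bad set has probability at most $1/8$ under every $q_i$. For gate 1 there are no earlier runs and no bad values.

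**Choosing the layers.** Fix $\ell<N$. For each $z'$, identify the *block* of groups $(z^*_{\ell-1},z',w)$ with $W$. All groups in a block share the same $q_i$. Separately in each block we build sets
$$W=S_0\supset S_1\supset\dots\supset S_m=\emptyset$$
and maps $E_t:\mathbb R^{S_t}\to\mathbb R^W$ for $t<m$, with $E_0=\mathrm{Id}$.

At run $t<m$ of the phase, let $L_t$ be the span of all mixtures submitted so far, restricted to the block. Apply Lemma A.3 with parameter $1/4$ to $E_{t-1}^\top L_t$ and an equal partition of $S_{t-1}$. This gives a part $S_t$ and a $\frac14$-extension $E'_t:\mathbb R^{S_t}\to\mathbb R^{S_{t-1}}$. Put $E_t=E_{t-1}E'_t$, whose range is orthogonal to $L_t$.

For $t=1$ the dimension is at most $n$, and we use $9n$ parts. For $t>1$ the dimension is at most one, because $E_{t-1}^\top L_{t-1}=0$, and we use nine parts. In particular $S_{m-1}\ne\emptyset$.

At run $t\le m$, define on the block
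$$\tilde r^t=E_{t-1}\mathbf 1_{S_{t-1}\setminus S_t}.$$
The one exception is that $\tilde r^m=0$ on the block $z'=z_\ell^*$, which is known by then. For gate $N$, put $\tilde r^1=1$ on $F_{z^*_{N-1}}$ and $\tilde r^t=0$ for $t>1$. The layers are as follows.

- For $t\ge2$, put $r^t=\tilde r^t$ on $F_{z^*_{\ell-1}}$ and zero elsewhere. Then (2) holds block by block.
- For $t=1$, put $r^1=0$ at bad values. At other values, extend $\tilde r^1$ to the whole leaf by the $\delta$-extension found when choosing the secret. Then (2) holds again.

**Checking the hypotheses.** In a block with $z'\ne z^*_\ell$ and $\ell<N$, let $w\in S_{t-1}\setminus S_t$. Then $\tilde r^s_w=0$ for $s<t$, and $\tilde r^t_w=1$. For $s>t$ we have $\tilde r^s|_{S_{t-1}}=E_t'(\tilde r^s|_{S_t})$. So, for $t<m$,
$$\sum_{s>t}|\tilde r^s_w|\le\tfrac14\max_{w'\in S_t}\sum_s|\tilde r^s_{w'}|.$$
Backward induction on $t$ gives $\sum_s|\tilde r_w^s|\le4/3$ and $\sum_s\tilde r_w^s\ge2/3$. The first bound also holds when $z'=z^*_\ell$, and both hold at gate $N$. Groups outside $F_{z^*_{\ell-1}}$ have only a first layer, of size at most $\delta$. Thus $\sum_t|r^t_i|\le2$ everywhere, and:

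- A cutting leaf group has $\rho_i\ge\frac12\cdot\frac23-\frac18\ge\frac18$.
- A group that agrees with the secret at both endpoints has $\rho_i=0$.
- Any other leaf group has $|\rho_i|\le\delta/D\le\kappa$.

For $\ell<N$, all layers vanish on the groups $(z^*_{\ell-1},z^*_\ell,w)$ with $w\in S_{m-1}$. So Lemmas A.1 and A.2 apply.

**Conclusion.** Gate $N$ changes no answer, so the method gives the same outputs on the three instances $\theta$. Lemma A.2 bounds the predictor error. The output $\hat\lambda$ was one of the training runs, so
$$G^0(\hat\lambda)=G^1(\hat\lambda)\le\psi(0)-\varepsilon=v^0-\varepsilon.$$
Finally, $Nm\le6T$ gives
$$\varepsilon\ge c'\min\{1/T,\ Bm^2/T^3\}\ge c\min\{1/T,\ B\log^2k/T^3\}.$$

For $B<16$, use the construction with $D=1$, and then replace $(p_i,a_i)$ by $(1,a_i/2)$. This is a valid instance with no covariate shift, and its answers carry the same information. Since the original $p_\lambda$ is at least $1/8$, inequality (1) holds for the original $p,a$ with $\Gamma$ equal to $32$ times the new value of $\psi(0)-G(\lambda)$. The argument goes through with $\varepsilon/32$. ∎

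### A.3 Proof of Theorem 3.2

We treat $B\ge16$; smaller $B$ is handled by the replacement above. Take $m=|W|=1$, and let $N$ be the least power of two with $N\ge T+2$. Put $D=\min\{B/16,N^2\}$ and $M=\lceil C_1N^3Q/\tau\rceil$ for a large constant $C_1$. There are at most $2NM^3\le k$ groups, and we add copies as before.

Draw $z_1^*,\dots,z^*_{N-1}$ independently and uniformly. Put $r^1_i=1$ for cutting leaf groups and $r_i^1=0$ otherwise. Draw each $\sigma_{\ell,1}$ independently and uniformly from its own pool of $K$ Rademacher functions, with all pools and all $\xi^I_z$ mutually orthogonal. Lemmas A.1 and A.2 apply.

Consider the *truncated execution*: once $t$ batches have been submitted, we answer as if all gates after $t$ had zero layers.

The mixtures in batch $t$ are independent of $z^*_t,\dots,z^*_{N-1}$. Each therefore puts expected weight at most $N/M$ on the cutting groups of the omitted gates. The uniform error in $a_\lambda/p_\lambda$ is at most $2D$ times that weight. By Markov's inequality, some training run fails to be $\tau$-accurate with probability at most $2DNQ/(M\tau)$.

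The evaluation error for a group at an omitted gate $\ell$ is $|\int g\,\sigma_{\ell,1}\,d\omega|$, where $|g|\le1$ and $g$ is independent of $\sigma_{\ell,1}$. By Bessel's inequality, this exceeds $\tau$ with probability at most $1/(\tau^2K)$. A union bound over groups and evaluations gives $kQ/(\tau^2K)$.

For large $C_1$ and $K$, all truncated answers are thus $\tau$-accurate for all three instances with probability at least $0.99$. Let the actual oracle return the truncated answer when it is accurate, and the exact answer otherwise. On this event the actual and truncated executions coincide.

For the predictor, draw $\theta=\pm1$ uniformly. Lemma A.2 gives error at least $\varepsilon$ with probability at least $0.99/2$.

For the mixture, take $\theta=0$. The output of the truncated execution is independent of $z^*_{N-1}$, so $\mathbb E|G^0(\hat\lambda)-G^1(\hat\lambda)|\le1/M\le\varepsilon/200$. The error is then at least $\varepsilon/2$ with probability at least $0.98$.

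In both cases, averaging yields a fixed instance. ∎

### A.4 Proof of Theorem 3.1(b)

The two errors of $(\bar f,\bar\lambda)$ sum to $\mathrm{gap}=\max_iR_i(\bar f)-G(\bar\lambda)\ge0$.

**Fact A.4 (after Arimoto, 1972).** *Let $\lambda^1$ be uniform, $f_t=f_{\lambda^t}$, and $\lambda_i^{t+1}\propto\lambda_i^te^{R_i(f_t)}$. The averages of $f_1,\dots,f_T$ and of $\lambda^2,\dots,\lambda^{T+1}$ have gap at most $\log k/T$.*

*Proof.* For cross-entropy, $R_\mu(f_\lambda)-G(\mu)$ is the conditional KL divergence between the labels of the two mixtures. By the chain rule and data processing, it is at most $\mathrm{KL}(\mu\|\lambda)$. Pinsker's inequality gives the same bound for squared error. Hence
$$\log\sum_i\lambda_i^te^{R_i(f_t)}=R_{\lambda^{t+1}}(f_t)-\mathrm{KL}(\lambda^{t+1}\|\lambda^t)\le G(\lambda^{t+1}).$$
The left sides sum to at least $\max_i\sum_tR_i(f_t)-\log k$. Convexity of $R_i$ and concavity of $G$ finish the proof. ∎

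**Fact A.5.** *Algorithm 1 uses at most $T$ training runs and $2T$ evaluations, and has gap $O(B\log^2k/T^3)$.*

*Proof.* Each iteration uses two training runs and four evaluations.

*The steps are well defined.* The objective in Step 2 is continuous and strongly convex on the closed convex set $\mathcal F$. It is Lipschitz in $\eta$, uniformly on $\mathcal F$. So its minimizer exists and is continuous in $\eta$. Since $d=0$ at $\eta=0$, a short step exists whenever it is needed. In Step 5, the map $x\mapsto x\max\{U_i,x\}$ is an increasing bijection of $(0,\infty)$, so exactly one proportionality constant gives $w'\in\Delta_k$. Throughout, $w_i\le U_i\le1$.

*Model errors in an accepted step.* We have $\|\sqrt\lambda-\sqrt w\|_2^2\le\mathrm{KL}(\lambda\|w)\le1/n$. The acceptance test and the triangle inequality give
$$\sum_i\lambda_i\langle A_i,u\rangle^2\le\frac{4B}n\|u\|^2\qquad\text{for }u\in\{f^\perp,A^\perp\}.$$
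Put $g_i=\eta(R_i(f)-\hat R_i(f))=-\eta\langle A_i,f^\perp\rangle$. Since $\Pi\phi=\phi$, we have $\|f^\perp\|\le\|f-\phi\|$. Together with $\eta^2\le Sn/(16B)$ and $d\le1/n$, this gives $|g_i|\le1$ and $\sum_i\lambda_ig_i^2\le\frac S4\|f-\phi\|^2$.

Since $\Pi A_w=A_w$, we have $\|A^\perp\|^2=\sum_i(\lambda_i-w_i)\langle A_i,A^\perp\rangle$. Factoring $\lambda_i-w_i$ as a difference of squares and applying Cauchy–Schwarz gives $\|A^\perp\|^2\le\frac{9B}n\mathrm{KL}(\lambda\|w)$. Therefore
$$\sum_i\lambda_ig_i^2+\frac{\eta^2\|A^\perp\|^2}{2S}\le\frac d2.\tag{3}$$

*The weights.* Write the update as $w'_iU'_i=U_i\lambda_ie^{g_i}/Z$, and put $\Delta=\sum_i(U_i'-U_i)\in[0,1]$. Whenever $U'_i>U_i$ we have $w'_i>U_i$, so
$$\frac1Z\sum_i\lambda_ie^{g_i}=\sum_i\frac{w_i'U_i'}{U_i}\ge1+\Delta.$$
Using $e^x\le1+x+x^2$ on $[-1,1]$, we get $\log Z\le\sum_i\lambda_i(g_i+g_i^2)-\Delta/2$. The definition of $\lambda$ gives $\eta(\hat R_i(f)-\hat R_\lambda(f))=\log(\lambda_i/w_i)-\mathrm{KL}(\lambda\|w)$. Combining these,
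$$\eta\big(R_i(f)-R_\lambda(f)\big)\le\log\frac{w_i'U_i'}{w_iU_i}-\mathrm{KL}(\lambda\|w)+\sum_j\lambda_jg_j^2-\frac\Delta2.\tag{4}$$

*The predictor.* By first-order optimality, $f$ also minimizes the $S'$-strongly convex function $\eta\hat R_\lambda+\frac S2\|\cdot-\phi\|^2$ on $\mathcal F$. We have $R_\lambda=\hat R_\lambda-\langle A^\perp,\cdot\rangle$, and clipping is the projection onto $\mathcal F$. Completing the square gives, for every $u\in\mathcal F$,
$$\eta\big(R_\lambda(f)-R_\lambda(u)\big)\le\tfrac S2\|u-\phi\|^2-\tfrac{S'}2\|u-\phi'\|^2-\tfrac S2\|f-\phi\|^2+\frac{\eta^2\|A^\perp\|^2}{2S}.\tag{5}$$

*Summing.* The potential $\Phi=\frac S2\|u-\phi\|^2-\log(w_iU_i)$ is nonnegative and initially at most $\Lambda$. By (3), (4) and (5), each accepted step satisfies
$$\eta\big(R_i(f)-R_\lambda(u)\big)\le\Phi-\Phi'-\tfrac12(d+\Delta).$$
Sum over the accepted steps, use convexity of $R_i$, and maximize over $i$ and $u$. With $S$ now denoting its final value,
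$$(S-1)\,\mathrm{gap}+\tfrac12\sum_{\text{accepted}}(d+\Delta)\le\Lambda.\tag{6}$$

*Counting steps.* By (6), at most $2\Lambda n$ accepted steps are short, and the final $U$ satisfies $\sum_iU_i\le1+2\Lambda\le3\Lambda$.

Each rejection supplies a unit vector $u$ with $\sum_iU_i\langle A_i,u\rangle^2>B/n$. This vector is orthogonal to $V$ before Step 3 and lies in $V$ afterwards, so these vectors are orthonormal. By Bessel's inequality and $\|A_i\|^2\le B$, there are at most $3\Lambda n$ rejections. Hence at least $J-5\Lambda n=J/2$ steps are full and accepted.

Put $b=\frac14\sqrt{n/B}$. A full step sends $S$ to $S+b\sqrt S$. While $S<b^2$ this at least doubles $S$, which happens at most $n\le J/20$ times. Afterwards it increases $\sqrt S$ by at least $b/3$. Thus $\sqrt S\ge1+Jb/9$, and (6) gives
$$\mathrm{gap}\le\frac{81\Lambda}{J^2b^2}=\frac{12960\,\Lambda^2B}{J^3}=O\!\left(\frac{B\log^2k}{T^3}\right).\qquad∎$$

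Running whichever of the two methods has the smaller guarantee proves Theorem 3.1(b).
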